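# CYCLING AND UNDECIDABILITY OF A BLOCK NEWTON HEURISTIC FOR SPATIAL PRICE EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Heuristic Algorithm of Ferland, Zubieta and Spiess visits the supply nodes in cyclic order, takes one Newton step in the flows leaving each node, and replaces negative flows by zero. We allow the step to be repeated, at most $q$ times per visit, until it produces no negative flow. This method converges on all strictly convex affine problems with $n$ demand nodes and any number of supply nodes if and only if $q\ge n$. For the original method ($q=1$), two demand nodes suffice for a cycle that attracts all nearby flows with the same zero components. There is also a fixed, larger, strictly convex affine problem for which it is undecidable whether the original method, run in exact arithmetic, converges from a given rational point.

## RÉSUMÉ

Nous étudions l'heuristique de Ferland, Zubieta et Spiess en répétant le pas de Newton projeté, au plus $q$ fois par bloc, tant qu'il produit un flot négatif. La méthode converge pour tout problème affine strictement convexe à $n$ points de demande si et seulement si $q\ge n$. Pour $q=1$ et un certain problème fixé, la convergence en arithmétique exacte à partir d'un point rationnel donné est indécidable.

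## 1. INTRODUCTION

Consider a commodity shipped from $m$ supply nodes to $n$ demand nodes. Let $t_{ij}\ge0$ be the flow from $i$ to $j$, and put $d_i=\sum_jt_{ij}$ and $b_j=\sum_it_{ij}$. Given supply prices $S_i(d_i)$, demand prices $I_j(b_j)$ and transportation costs $c_{ij}(t_{ij})$, the flow $t$ is an equilibrium when

$$\min\{t_{ij},\ S_i(d_i)+c_{ij}(t_{ij})-I_j(b_j)\}=0\qquad\text{for all }i,j.\tag{1.1}$$

Following Samuelson (1952), one regards (1.1) as the optimality conditions for minimizing, over $t\ge0$, a function $g$ with $\partial g/\partial t_{ij}=S_i+c_{ij}-I_j$.

Several methods treat the flows out of one supply node as a block. Dafermos and Nagurney (1989) equilibrate each block exactly. Ferland, Zubieta and Spiess (1986) use Newton steps. Their Heuristic Algorithm takes a single step per block and sets the negative flows to zero. It was one of the two fastest methods in their tests. They give no convergence result for it, and they suggest that such variants of the active set method may be impossible to analyze.

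A projected Newton step can increase the objective (Bertsekas, 1982), but this alone does not prevent convergence. On a single block, the step is essentially the variable-fixing iteration of Bitran and Hax (1981) and Michelot (1986), which terminates without a line search; see also Cominetti et al. (2014).

Cycles are known for a related undamped method, the Newton-min or primal-dual active set method. Ben Gharbia and Gilbert (2012) give examples with P-matrices, and Curtis et al. (2015) give one for a strictly convex quadratic program. The state of that method is an index set, so its convergence on a given problem is decidable. General piecewise affine iterations can simulate Turing machines (Koiran et al., 1994; Siegelmann and Sontag, 1995), and their stability is undecidable (Blondel et al., 2001). We borrow the idea of such a simulation. The difficulty here is that the iteration is prescribed, and only the price and cost functions can be chosen.

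We call a problem *strictly convex affine* when:

i) $S_i$, $-I_j$ and $c_{ij}$ are affine, with slopes $s_i,r_j,\gamma_{ij}\ge0$, and $a_{ij}=r_j+\gamma_{ij}>0$;

ii) the Hessian of $g$ is positive definite.

The level sets of $g$ are then bounded and the equilibrium is unique. Newton's approximation is exact, so any failure comes from the treatment of the constraints.

In this paper we determine how much work per block is needed for convergence on these problems. Section 2 defines the method $H(q)$, which takes at most $q$ steps per block, and proves convergence for $q\ge n$. Section 3 constructs a cycle for every $q<n$. For the Heuristic Algorithm $H(1)$ and $n=2$, this cycle is stable under small perturbations of the data and of the positive flows. Section 4 gives one problem on which convergence of $H(1)$ in exact arithmetic is an undecidable property of the starting point.

The examples use many supply nodes and a prescribed order of visits. They satisfy the two conditions that Ferland et al. invoke for their Active Sets Algorithm, namely a positive definite Hessian and bounded level sets. They do not satisfy the additional hypothesis that the block eigenvalues exceed half the Lipschitz constant of $\nabla g$. We leave convergence of $H(1)$ under that hypothesis open.

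## 2. THE BLOCK STEP

Fix a supply node and omit its index. Put $v_j=I_j(b_j-t_j)-c_j(0)$. This number does not depend on the node's own flows, and $\partial g/\partial t_j=S(d)+a_jt_j-v_j$. A *step* forms the set

$$\Gamma=\{j:\ t_j>0\ \text{ or }\ v_j>S(d)\},\tag{2.1}$$

solves

$$a_jy_j=v_j-p\quad(j\in\Gamma),\qquad p=S\Big(\sum_{j\in\Gamma}y_j\Big),\tag{2.2}$$

and replaces $t_j$ by $y_j^+=\max\{0,y_j\}$ for $j\in\Gamma$. For affine data these are relations (3.3), (3.4) and (3.9) of Ferland et al. We say that arc $j$ is *clipped* if $y_j<0$.

**ALGORITHM $H(q)$**

*Step 0.* Choose $t^0\ge0$ and set $k=1$.

*Step 1 (sweep $k$).* Visit the supply nodes in order. At each node, take steps until one of them clips no arc or $q$ steps have been taken. Call the final flow $t^k$.

*Step 2.* Increase $k$ by one and return to Step 1.

The first lemma is the usual monotonicity property of variable fixing.

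**Lemma 2.1.** *During a visit, $p$ does not decrease, and a clipped arc does not return to $\Gamma$.*

*Proof.* After a step with price $p$ we have $S(d)\ge p$. Hence the next set $\Gamma'$ contains all arcs with positive flow, and all its arcs have $v_j>p$. It follows that
$$S\Big(\sum_{j\in\Gamma'}(v_j-p)/a_j\Big)\ge S(d)\ge p.$$
The left side is nonincreasing in $p$, so the next price is at least $p$. An arc with $v_j<p$ therefore belongs to no later set. □

**Proposition 2.2.** *If $q\ge n$, then $H(q)$ converges to the equilibrium of every strictly convex affine problem, from every starting point.*

*Proof.* Let $\Gamma^*$ be the union of the sets used in a visit. We claim that the new block minimizes $g$ among nonnegative blocks supported in $\Gamma^*$.

If the last step clips nothing, then $S(d)=p$. The partial derivatives vanish on the last set $\Gamma$. On the rest of $\Gamma^*$ the flows are zero and $v_j\le p$, by Lemma 2.1. If instead every step clips an arc, then all $n$ arcs have been clipped. The block is then zero and $v_j<p\le S(0)$ for all $j$. The claim holds in both cases.

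The old block is also supported in $\Gamma^*$. By strong convexity, the visit decreases $g$ by at least a fixed multiple of the squared displacement. So the iterates are bounded and the displacements tend to zero. Condition (1.1) holds before the visit for arcs outside $\Gamma^*$, and after it for arcs in $\Gamma^*$. Every limit point is therefore the equilibrium. □

**Remark.** The Early Restarts Algorithm of Ferland et al. moves from $t$ toward $y$ only as far as feasibility allows. It can fail for a simple reason. Take $m=1$, $n=2$, $S(d)=d/4$, $I_1(b)=10-b$, $I_2(b)=1-b$ and zero transportation costs. At $t=0$ we get $y_2=-5/6$, so the method stops at a point that is not an equilibrium. Clipping avoids this stall.

## 3. CYCLES

The construction combines two effects. A clipped arc carries no flow, but its price enters (2.2). Many supply nodes can therefore react to a fall in one price without changing that price, and together they reproduce the fall at another demand node. Also, two supply nodes whose flows stay positive can make a fall about five percent steeper. We join these effects in a loop.

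### 3.1 Components

Adding $C$ to all $S_i$ and $c_{ij}$, and $2C$ to all $I_j$, does not affect the algorithm. We may therefore use negative prices and costs. There are three kinds of arcs.

- A *permanent* arc has flow $T+x$ and cost $\gamma x$. The constant $T$ is chosen after the trajectories, so large that the arc is never clipped.
- An *occasional* arc has flow $x\ge0$ and cost $\tau+\gamma x$. We call $\tau$ its threshold.
- Every arc not mentioned is *closed*. It has $\gamma=1$, zero initial flow and $S_i(0)+c_{ij}(0)>I_j(0)$, so it never enters $\Gamma$.

Unless stated otherwise, the supply price of a node is $\eta^{-1}\sum_jx_j$, where $\eta>0$. Let $u_j$ be the demand price just before the visit. On permanent arcs, measure $y_j$ from $T$ and put $\tau_j=0$. Then (2.2) becomes

$$v_j=u_j+r_jx_j-\tau_j,\qquad a_jy_j=v_j-p,\qquad \eta p=\sum_{j\in\Gamma}y_j.\tag{3.1}$$

Thus $p$ is the weighted mean of the $v_j$, with weights $1/a_j$, and of $0$, with weight $\eta$.

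Write $x_j(k)$ for the flow after the visit in sweep $k$, and $p(k)$ for the price in its last step. Let $z$ be the delay operator, $(zx)(k)=x(k-1)$. The node passes on the prices

$$u_j'=u_j-r_j(1-z)x_j.\tag{3.2}$$

We use three kinds of supply nodes. A *regulator* has one permanent arc and slopes $s=\gamma=\delta/2$, where $\delta\ge0$. Its supply price is $sx$, and

$$(\delta+r(1-z))x=u,\qquad u'=\delta x.\tag{3.3}$$

For $\delta=0$ it resets the price to zero.

A *link* has two permanent arcs, $j$ and $j'$, and satisfies

$$(a_l-r_lz)x_l=u_l-p\quad(l=j,j'),\qquad \eta p=x_j+x_{j'}.\tag{3.4}$$

A *sensor* has one permanent arc, numbered $0$, and some occasional arcs. Let $\sigma(k)$ be the sum of the $y_j$ over the occasional arcs used in its last step. Then

$$(a_0-r_0z)x_0=u_0-p,\qquad \eta p=x_0+\sigma.\tag{3.5}$$

The arcs of links and sensors have $\gamma>0$, so $a-rz$ has positive real part for $|z|\le1$. Hence (3.4) and (3.5) express $x$ and $p$ in terms of $u$ and $\sigma$ by rational functions of $z$ without poles in that disc. Their coefficient sequences depend continuously, in the $\ell^1$ norm, on the parameters. This includes the limits $\eta=0$ and $r_0=0$, which we use for computation.

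Call the sequence $-1,1,0,0,\dots$ a *pulse*. Define $h(k)=0$ for $k<0$, and

$$h(0)=-\tfrac34,\qquad h(1)=1,\qquad h(k)=-(k-1)2^{-k-2}\quad(k\ge2).$$

The terms with $k\ge2$ have sum $-1/4$. The 5-periodic sequence $\omega(k)=\sum_lh(k+5l)$ is given by

$$(\omega(0),\dots,\omega(4))=\tfrac1{961}(-753,\ 941,\ -72,\ -67,\ -49).\tag{3.6}$$

In particular $\omega(1)-\omega(2)=1013/961>1$, whereas the pulse falls by only $1$ after its peak.

**Lemma 3.1.** *Take demand nodes $0,\dots,q$ with $r_0=\rho$ and $r_1=\dots=r_q=1$, and join node $0$ to each other node by two links. There are a rational $\rho\in(0,10^{-3}]$ and rational link slopes with the following properties at $\eta=0$.*

i) *If a pulse enters at node $0$ and the other incoming prices are zero, then the outgoing price $h_j$ at node $j\ge1$ satisfies $\|h_j-h\|_1<0.01$.*

ii) *If $\omega_j(k)=\sum_lh_j(k+5l)$ and $D_j=\omega_j(1)-\omega_j(2)$, then $2>D_1>\dots>D_q>1$.*

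*Proof.* Let $\rho=0$, and give both arcs of a link the slope $\gamma/2$. The link leaves $u_0$ unchanged and multiplies $u_j-u_0$ by $\gamma/(1+\gamma-z)$. Two such links give
$$u_j'=\Big(1-\frac{\gamma^2}{(1+\gamma-z)^2}\Big)u_0.$$
For $\gamma=1$ the response to a pulse is $h$. The number $D$ is a rational function of $\gamma$, equal to $1013/961$ at $1$ and to $1$ at $0$. As it is not constant, there are rational values of $\gamma$ near $1$ that give distinct $D_j$. Number the nodes accordingly and take $\rho>0$ small. □

### 3.2 The number of steps required

**Theorem 3.2.** *Algorithm $H(q)$ converges on every strictly convex affine problem with $n$ demand nodes, from every starting point, if and only if $q\ge n$. If $q<n$, there is such a problem, with rational data and all slopes positive, on which $H(q)$ has an orbit of least period five.*

*Proof.* By Proposition 2.2 we need only construct the cycle. We may assume $n=q+1$, since further demand nodes can be attached by closed arcs.

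Use the nodes and links of Lemma 3.1. Choose an integer $K>1$ with $2q/K<D_j-D_{j+1}$ for all $j<q$. Then choose an integer $N$ with $N\rho(D_q-1)>2K^q$, and put $f=1/(N\rho)$. A *stage* consists of the following supply nodes, in order:

1. a regulator at each of the nodes $1,\dots,q$;
2. the $2q$ links;
3. a regulator at node $0$;
4. $N$ sensors, each with a permanent arc to node $0$ and occasional arcs to $1,\dots,q$.

Each sensor has $a_0=K^q$ and $a_j=K^j$ for $1\le j<q$. We first prescribe a periodic trajectory. We then choose each sensor's thresholds and its coefficient $a_q$ so that the algorithm follows this trajectory. Sweep numbers are taken modulo five.

i) *The trajectory.* Prescribe that every occasional arc has flow $\varepsilon$ after sweep $1$ and zero after the other sweeps. For every sensor prescribe
$$\sigma(1)=q\varepsilon,\qquad \sigma(2)=-f,\qquad \sigma(3)=\sigma(4)=\sigma(0)=0.$$
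Equations (3.2)–(3.5) now define an affine map $\Phi$ from the prices entering the stage to those leaving it. We let it act on 5-periodic sequences of mean zero. On this space $1-z$ is invertible, so $\Phi$ is continuous in $(\varepsilon,\eta,\delta)$, including at zero.

When $\eta=\delta=0$, the output at node $0$ is independent of the input, and the other outputs depend only on the input at node $0$. The linear part of $z^{-2}\Phi$ is then nilpotent. Hence, for small parameters,
$$\Phi(u)=z^2u\tag{3.7}$$
has a unique solution, which depends continuously on them. The problem consists of two identical stages. The first receives $u$, and the second receives $z^2u$ and returns $z^4u$. This reaches the first stage one sweep later, as $z^5u=u$. By this symmetry it suffices to examine the first stage.

At $\varepsilon=\eta=\delta=0$, each sensor has $x_0=-\sigma$. After the $i$th sensor, the price at node $0$ is $-i/N$ in sweep $2$, $i/N$ in sweep $3$, and zero otherwise. By (3.7), the links receive a pulse starting in each sweep $k\equiv0$. Thus the $i$th sensor sees $u_j=\omega_j$ for $j\ge1$, and

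$$(p(0),\dots,p(4))=\Big(0,\ 0,\ -\frac iN-\gamma_0f,\ \frac iN,\ 0\Big),\qquad\gamma_0=a_0-\rho.\tag{3.8}$$

ii) *The remaining data.* For each sensor, use its own sequences $u_j$ and $p$ to define

$$a_q=\frac{u_q(1)-u_q(2)+p(2)-p(1)-\varepsilon}{f+\varepsilon},\qquad \tau_j=u_j(1)-p(1)-a_j\varepsilon.\tag{3.9}$$

These equations say that $y_j=\varepsilon$ in sweep $1$, and that $y_q=-f$ in the last step of sweep $2$. At zero parameters,
$$a_q=(D_q-i/N)/f-\gamma_0>K^q.$$
So all the transportation slopes $a_j-1$ are positive for small parameters.

iii) *Verification.* We check the sets $\Gamma$ and the clipped arcs of the $i$th sensor.

*Sweep 1.* The supply price before the visit is $p(0)$, and $v_j=p(1)+a_j\varepsilon$ for $j\ge1$. If $\eta=\delta=0$ and $\varepsilon>0$, then $p(0)=0$ and $p(1)=(i\rho+\gamma_0)q\varepsilon>0$. Hence all occasional arcs enter when $\eta$ and $\delta$ are small relative to $\varepsilon$. Each receives the flow $\varepsilon$, and the visit ends.

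*Sweep 2.* Initially $\Gamma=\{0,\dots,q\}$. At zero parameters, $v_0=-(i-1)/N$ and $v_j=-D_j$, so
$$v_1<\dots<v_q<v_0.$$
Suppose that $\Gamma=\{0,l,\dots,q\}$ with $l<q$. Each weight other than $1/a_l$ is at most $1/(Ka_l)$, and therefore
$$v_l<p<v_l+2q/K<v_{l+1}.$$
These inequalities persist for small parameters. Exactly arc $l$ is clipped, and it does not return, by Lemma 2.1. The $q$th step thus has $\Gamma=\{0,q\}$. By (3.9) it gives $y_q=-f$ and the prescribed value of $x_0$. The visit ends because $q$ steps have been taken.

*Sweeps 3, 4 and 0.* At zero parameters, $v_j=\omega_j(k)-\omega_j(1)<-1$ for $j\ge1$. The supply prices before these three visits are $p(2)+f/\eta$, $p(3)$ and $p(4)$. By (3.8), they exceed $-1/2$ for small parameters. No occasional arc enters.

Choose a small rational $\varepsilon>0$, and then small rational $\eta,\delta>0$. All the quantities constructed are rational. Choose $T$ larger than all the $|y_j|$ that occur. By (3.2), the sum $u_j+r_jb_j$ has the same value at every visit, and we take this value as $I_j(0)$. The prescribed trajectory is then an orbit of $H(q)$. It is not constant, so its least period is five. All slopes are positive, so $g$ is strictly convex. □

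### 3.3 Stability

**Theorem 3.3.** *For $q=1$ and $n=2$, the cycle can be chosen to attract all sufficiently close starting points that have the same zero components as its initial point. Such a cycle persists under sufficiently small $C^2$ perturbations of $S_i$, $I_j$ and $c_{ij}$.*

*Proof.* All the tests verified above are strict. On the indicated face, five sweeps therefore act locally as an affine map. Its linear part $M$ is continuous in $(\varepsilon,\eta,\delta)$, including at zero. It suffices to make the spectral radius of $M$ less than one, since a $C^2$ perturbation of the data is a $C^1$ perturbation of this map. In the rest of the proof, flows and prices denote deviations from the cycle.

i) Let $\varepsilon=\eta=\delta=0$. Let $E$ be the plane of deviations that only transfer flow between the two regulators of each demand node. Then $M$ fixes $E$ pointwise. Suppose that the map induced on the quotient by $E$ has an eigenvalue $\mu$ with $|\mu|\ge1$. We obtain prices and non-regulator flows, defined for all integers $k$ and not all zero, that are multiplied by $\mu$ every five sweeps.

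Consider one stage, with sweeps numbered as in the first. Its $i$th sensor has flows $(x_0,x_1)=(-\alpha_i,\alpha_i)$ after sweep $1$, $(\phi_i,0)$ after sweep $2$, and zero after the other three sweeps. Put
$$A_i=\sum_{l\le i}\alpha_l,\qquad U_i=\rho\sum_{l\le i}\phi_l,\qquad \theta_i=\frac1{a_0+a_1}<\frac1{1+\rho},$$
where $a_0,a_1$ belong to that sensor. Let $\pi_1,\pi_2$ be the prices leaving the links at node $1$ in sweeps $1$ and $2$. By (3.1),
$$\alpha_i=\theta_i\big(\pi_1-(1+\rho)A_{i-1}\big),\qquad \phi_i=-\theta_i\big(U_{i-1}+\pi_2+(1+\rho)A_i\big).$$
The first equation gives $(1+\rho)A_i=\kappa_i\pi_1$ with $0\le\kappa_i\le1$. The second makes $U_i$ a convex combination of $U_{i-1}$ and $-(\pi_2+\kappa_i\pi_1)$. Writing $U'=U_N$ and $V'=\rho A_N$, we get
$$|U'|\le\max_{0\le\kappa\le1}|\pi_2+\kappa\pi_1|,\qquad |V'|\le\rho|\pi_1|.$$

Let $U,V$ be the corresponding numbers for the preceding stage. The links receive $U$ times a pulse starting in sweep $0$, and $-V$ times a pulse starting in sweep $-1$. They also receive the earlier copies of these pulses, whose amplitudes are no larger. We have $|h(2)+\kappa h(1)|\le15/16$. By (3.6),
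$$\sum_{l\ge1}\big(|h(1+5l)|+|h(2+5l)|\big)=\tfrac{92}{961}-\tfrac1{16}<0.034.$$
Lemma 3.1 i) now gives
$$|U'|\le0.99|U|+|V|,\qquad |V'|\le2\rho(|U|+|V|).$$
Each stage therefore multiplies $|U|+2|V|$ by at most $0.995$. Since $|\mu|\ge1$, all these amplitudes vanish. So do all prices and non-regulator flows, a contradiction.

ii) By continuity we can fix small $\varepsilon,\eta>0$ so that, at $\delta=0$, the induced map still has spectral radius less than one. Then $1$ is a semisimple eigenvalue of $M$, with eigenspace $E$.

For small $\delta>0$, take an eigenvalue $\mu$ near $1$ and a unit eigenvector. Then $\mu=1+O(\delta)$, and the eigenvector is within $O(\delta)$ of $E$. Each non-regulator flow is $O(\delta)$, so it changes by $O(\delta^2)$ in five sweeps. At one of the demand nodes, the regulators have flows $x$ and $-x+O(\delta)$, with $|x|$ bounded away from zero. Summing (3.2) and (3.3) over five sweeps at this node gives
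$$r(\mu-1)x=-10\delta x+O(\delta^2).$$
Hence $\mu=1-10\delta/r+O(\delta^2)$, and $|\mu|<1$ for small $\delta>0$. □

## 4. UNDECIDABILITY

From now on $q=1$. The cycle will drive a computation, and the computation will stop the cycle if it halts.

### 4.1 A clock that can be stopped

Take the construction of Theorem 3.2 with $\delta=0$. In each stage, just before the sensors, insert a supply node with one permanent arc, going to node $1$, with $a=2$. At $\eta=0$ this node has $x=0$ and $p=u$. The construction of the cycle is therefore still valid.

The regulators now erase the incoming prices. We can thus split each demand node into two, each served by one regulator and by the supply nodes that follow it up to the other regulator. We call the resulting system the *clock*.

The node inserted in the first stage is the *switch*. For small $\varepsilon$ and $\eta$, its supply price after sweep $k$ is within $0.02$ of $\omega(k)$. Let $p^*$ be this price for $k\equiv0\pmod5$. Give the switch an occasional arc, with $a=2$, to a further demand node of slope $1$.

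**Lemma 4.1.** *Let $\varepsilon$, and then $\eta$, be small enough. Suppose that the value $v$ in (3.1) for the switch's occasional arc always satisfies $|v-p^*|\le0.1$.*

i) *The clock follows its cycle until the first sweep $k\equiv1\pmod5$ in which $v>p^*$.*

ii) *If there is such a sweep, the clock stops: its occasional flows remain zero, and its prices and non-regulator variables $x$ tend to zero.*

iii) *In either case the switch's occasional arc never carries flow, the clock's variables are uniformly bounded, and the price leaving the first stage at node $1$ has modulus at most $2$.*

*Proof.* In a sweep $k\not\equiv1$, the switch's supply price before the visit exceeds $-0.1$, while $v<-0.6$. In a sweep $k\equiv1$ it equals $p^*$. This proves i).

Suppose that the arc first enters in sweep $1$, after renumbering. All the clock's occasional flows are zero when this sweep begins. Compute the continuation in which no occasional arc enters again. We check that it passes the tests (2.1), first at $\varepsilon=\eta=0$.

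The switch obtains
$$y=(\omega_1(1)-v)/4\in(0.41,0.45)$$
on its permanent arc, and its occasional arc is clipped. This lowers the price at node $1$ by $y$ in sweep $1$ and raises it by $y$ in sweep $2$. The last pulses reaching the two pairs of links start in sweeps $0$ and $-3$. Hence the links deliver prices in $[-0.26,0.01]$, from sweep $2$ on in the first stage and from sweep $1$ on in the second.

From sweep $1$ on, every sensor therefore sees a price below $0.6$ on its occasional arc. Its threshold exceeds $0.96$ and its supply price is nonnegative, so the arc stays out. The switch's supply price is positive after sweep $1$ and at least $-0.26$ afterwards, so its occasional arc also stays out.

These inequalities have margins independent of $k$. By the $\ell^1$ continuity noted in Section 3.1, they persist for small $\varepsilon$ and $\eta$. All the terms $\sigma$ vanish from sweep $2$ on, so (3.4) and (3.5) give ii). The same computation gives iii). □

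### 4.2 Wires, gates and inverters

All further supply nodes are visited after the clock. A *wire* is a new demand node with $r=1$, served in the following cyclic order by:

1. a regulator with $\delta=0$;
2. a link to node $1$ of the first stage, with $\eta=1$ and the same coefficient $a>1$ on both arcs;
3. some number $J$ of regulators with $\delta=1$;
4. a supply node called its *writer*;
5. a supply node called its *reader*.

The nodes in items 1–3 are visited just before the writer. The price reaching the writer is the *carrier* of the wire. Because of the regulators with $\delta=0$, these links do not affect the clock. For the same reason, on any one wire, the writer does not affect the carrier and the reader does not affect the writer. We start the nodes in items 1–3 on their periodic solutions.

**Lemma 4.2.** *Assign to each of finitely many wires a residue modulo five, called its phase. Under the hypothesis of Lemma 4.1, the numbers $a$ and $J$ can be chosen so that:*

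i) *all carriers have modulus at most $\Omega=0.01$, and tend to zero if the clock stops;*

ii) *while the clock runs, each carrier is 5-periodic, has mean zero, and attains its maximum only at its phase.*

*Proof.* A link sends the price it receives from the clock into the wire, and onward to the next link, with the respective multipliers
$$\frac{1-z}{(a-z)(a+2-z)},\qquad 1-\frac{(1-z)(a+1-z)}{(a-z)(a+2-z)}.$$
As $a\to\infty$, these tend to $0$ and $1$ in the $\ell^1$ norm. Each regulator with $\delta=1$ has multiplier $1/(2-z)$, of norm one. So i) holds for a large integer $a$ and any $J$.

Let $\zeta=e^{2\pi\sqrt{-1}/5}$. The clock's periodic price is rational and not constant. Its first Fourier coefficient is nonzero, because $1+z+\dots+z^4$ is the minimal polynomial of $\zeta$. For large $a$, neither link multiplier vanishes at $\zeta$. Since $|2-\zeta|<|2-\zeta^2|$, the carrier is a positive multiple of
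$$\cos(2\pi k/5-\psi_0-J\psi)+o(1)\qquad(J\to\infty),$$
where $\psi=|\arg(2-\zeta)|\in(0,\pi/6]$. For infinitely many $J$, the angle $\psi_0+J\psi$ lies within $\pi/12$ of any prescribed angle. A large such $J$ gives ii). □

Let $10B$ be the smallest gap, over all wires, between the largest and second largest values of the periodic carrier. Then $B\le\Omega$. Each carrier has mean zero, so its maximum $P$ is at least $8B$.

Writers and readers other than the switch are called *processors*. A processor has an occasional input arc to each wire that it reads, and an occasional output arc to each wire that it writes. Its weights $w_j=1/a_j$ are at most $1/4$, with equality on output arcs. Its threshold on a wire with maximum $P$ lies in $[P-2B,P)$. Its parameter $\eta$ is $\Lambda-\sum_jw_j$. The common integer $\Lambda$ is so large that $|p|\le B/4$ whenever all $|v_j|\le4\Omega$.

Initially, processor flows will be at most $B$, and zero outside their wire's phase. If a reader is visited in the sweep after its writer, its phase is shifted by one. The following three facts hold.

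(a) *Processor flows never exceed $\Omega$.* If this holds so far, then $-4\Omega\le v_j\le3\Omega$, and the new flow is at most $(3\Omega+B/4)/4\le\Omega$.

(b) *If the clock stops, processor flows vanish after finitely many sweeps.* Once the carrier is below $B$, the writer's flow satisfies $x(k)\le(x(k-1)-B)^+/4$, because $\tau\ge6B$. When this flow has vanished, the same argument applies to the reader.

(c) *While the clock runs, processor flows on a wire are at most $B$ at its phase and zero otherwise.* At the phase, the old flows are zero and $v_j\le2B$. At other times, $v_j\le(P-10B)+2B-(P-2B)=-6B<p$.

At the phase of a wire, write its writer's flow as $\bar x+X$. Here $\bar x$ is a constant defined below, and $X$ is the *datum* on the wire. We shall have $|X|\le B/8$. A processor reading the wire gets the threshold $P-\bar x-B$, so that $v=B-X$ at the phase. Output thresholds are $P-B$ unless stated otherwise.

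A *gate* is a processor whose arcs all have their phase in the same sweep. In that sweep all its arcs enter $\Gamma$. If its input data are $X_j$, then
$$p=\beta-\Lambda^{-1}\sum_{\rm inputs}w_jX_j$$
for a constant $\beta$. With $\bar x=(B-\beta)/4$, each output has the datum

$$X'=\frac1{4\Lambda}\sum_{\rm inputs}w_jX_j.\tag{4.1}$$

For a *rectifying gate*, let $w$ be the total input weight, put $\beta=Bw/(\eta+w)$, and use the output thresholds $P-\beta$. Again all arcs enter, and the formula for $p$ holds. The output flow is $(\beta-p)^+/4$. With $\bar x=0$, the output datum is the positive part of (4.1).

An *inverter* has one input and one output, both of weight $1/4$. Its output phase is one later than its input phase. At the input phase, only the input arc enters. It receives the flow $\alpha(B-X)>0$, where $\alpha=\eta/(4\eta+1)$, and the supply price is then at most $B/4$.

In the next sweep the output arc enters, since its value is $B$. The input arc is still in $\Gamma$. The writer has withdrawn $\bar x+X$, so the value of the input arc is a constant plus $(1-\alpha)X$. Let the output's $\bar x$ be its flow when $X=0$. The output datum is then

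$$X'=-\frac{1-\alpha}{16\Lambda}\,X.\tag{4.2}$$

None of these operations increases the largest modulus of the data.

### 4.3 Simulation of a counter machine

We use the following result of Minsky (1967). There is a fixed program with two nonnegative integer counters for which it is undecidable, given the initial counters, whether the program halts. Each instruction other than the halt is of one of two types. The first increments a counter and jumps. The second tests a counter, decrements it if it is positive, and jumps according to the outcome.

Encode a configuration by a vector $Y$ with the following components:

- the counters $C_1,C_2$;
- for each instruction $s$, the indicator $e_s$ that $s$ is the current instruction;
- for each test $s$, the number $o_s=(e_s-C)^+$, where $C$ is the counter tested.

The indicators of the two outcomes of test $s$ are $o_s$ and $e_s-o_s$. Hence the next counters and the next $e_s$ are nonnegative numbers that depend linearly on $Y$. The next $o_s$ are positive parts of linear functions of $Y$. Letting the halt instruction repeat itself, we obtain a fixed integer matrix $W$ such that one instruction acts by

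$$Y'=(WY)^+.\tag{4.3}$$

**Theorem 4.3.** *There is a strictly convex affine problem with rational data and a fixed order of the supply nodes for which the following question is undecidable: given a rational $t^0\ge0$, does the Heuristic Algorithm, in exact arithmetic, converge from $t^0$?*

*Proof.* Write $W=R(W^1-W^2)$, where $R>0$ is rational and the entries of $W^1$ and $W^2$ are rational numbers in $(0,1/4]$. After the clock, place six layers of processors.

*Layer 1* acts in sweeps $k\equiv1\pmod5$. It has two gates for each component $i$ of $Y$. For every $l$, each gate reads its own pair of wires, carrying $\lambda Y_l$ and $-\lambda Y_l$, where $\lambda>0$ is a common scale. The first gate is rectifying and has the weights $W^1_{il},W^2_{il}$ on this pair. The second is not rectifying and has the weights $W^2_{il},W^1_{il}$. Up to a common positive factor, their outputs are $(WY)_i^+$ and $-(WY)_i$.

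*Layer 2* consists of inverters. It gives $-(WY)_i^+$ and $(WY)_i$ at phase $2$, again up to a common positive factor.

*Layer 3* consists of gates with one input, of weight $1/4$, and as many outputs as are needed. The second gate of each pair is rectifying. The outputs are proportional to $-Y_i'$ and $Y_i'$.

*Layers 4, 5 and 6* pass each of these outputs through three inverters. By (4.1) and (4.2), the last wires have phase $0$ and carry $\pm\nu\lambda Y_i'$, for one constant $\nu\in(0,1)$. They are the wires that Layer 1 reads in the next sweep.

The constants $\bar x$ on the outputs of gates do not depend on those on their inputs. So all constants and thresholds are defined layer by layer, and they are rational. Five sweeps carry out (4.3) and replace $\lambda$ by $\nu\lambda$.

Provide one more wire out of Layer 6, carrying $-\lambda e_{\rm halt}$, and let the switch be its reader. Give the switch's arc the threshold $P-\bar x-p^*$, which is positive. In each sweep $k\equiv1$ while the clock runs,
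$$v=p^*+\lambda e_{\rm halt}.\tag{4.4}$$
By (a), $|v-p^*|\le4\Omega$ at every visit. This bound uses Lemma 4.1 only for earlier sweeps, so the hypothesis of that lemma holds throughout, by induction.

Start the clock and the carriers in their periodic state after sweep $0$. Set all processor flows to zero, except the output flows of Layer 6. Set these to $\bar x+X$, where the data encode the initial configuration and $\lambda=B/(8\|Y\|_\infty)$. These flows are positive, since $\bar x\ge3B/16$ for an inverter. The starting point is rational and computable from the initial counters.

The variables $x$ are bounded uniformly over all such runs. This includes the regulators with $\delta=0$, since each restores the total flow at its demand node to a constant. One value of $T$ therefore suffices. The intercepts $I_j(0)$ are determined, as in Section 3, by the periodic state with all data zero. So the problem does not depend on the initial counters. Every $r_j$ is positive, and each demand node has exactly one arc with $\gamma=0$. Hence the Hessian of $g$ is positive definite.

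If the program never halts, then by (4.4) and Lemma 4.1 the clock cycles forever, and the flows do not converge.

If the program halts, the clock stops. By Lemmas 4.1 and 4.2 and by (b), all prices tend to zero and all occasional flows eventually vanish. The variables $x$ of the permanent arcs tend to zero, except those of the regulators with $\delta=0$, which converge because the other flows do. All thresholds are positive, so the limit satisfies (1.1).

Thus the algorithm converges exactly when the program halts. □

In the nonhalting runs, the switch's supply price has modulus at least $0.03$ after every sweep, whereas it is zero at the equilibrium. These runs stay a fixed distance from the equilibrium. Consequently, for a small fixed tolerance, no computable function of $t^0$ bounds the number of sweeps that the convergent runs need on this problem.
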